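# Detecting Stable Tails in Stochastic Volatility Models: A Poisson Limit at the Gaussian Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large return can be attributed to high volatility or to a heavy-tailed error. We determine when the two explanations can be told apart. The errors are totally skewed $\alpha$-stable, and log-volatility is an independent stationary Gaussian sequence with geometrically decaying autocovariances and a positive spectral density. With $T$ returns, the smallest detectable value of $2-\alpha$ is $T^{-1}\exp\{(1+o(1))\sqrt{2v\ln T}\}$, where $v$ is the error variance in a sign-constrained interpolation problem. We find this scale with its exact constant, and prove that on it the sample is asymptotically equivalent to one Poisson count. For first-order autoregressive log-volatility with unknown parameters, the exact marginal posterior of $2-\alpha$ then has a gamma limit. For a fixed non-negative autoregressive coefficient, $v$ is the unconditional variance, so at a given variance persistence changes only the constant. We also find the leading exponent when the coefficient tends to one sufficiently slowly. That exponent changes once the distance from one is of order $(\ln T)^{-1/2}$.

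## 1 Introduction

Martin, McCabe, Frazier, Maneesoonthorn and Robert (2019) use approximate Bayesian computation (ABC) to fit a stochastic volatility model with conditionally $\alpha$-stable returns. Their summary statistic is the score of a Student $t$ GARCH model. For S&P500 data, their estimated posteriors for $\alpha$ peak between 1.96 and 1.98, next to the value $\alpha=2$ at which the errors are Gaussian. Since latent volatility already produces large returns, this raises a question. How close to two can $\alpha$ be and still be distinguished from two, and which summary of the data makes the distinction? Their case for likelihood-based summaries appeals to asymptotic normality, as do the distributional results for ABC in Frazier *et al.* (2018) and Li and Fearnhead (2018). The limit at this boundary turns out not to be normal.

For independent stable observations the boundary is known to be irregular (DuMouchel, 1983). The Fisher information for $\delta=2-\alpha$ diverges like $1/\{\delta\ln(1/\delta)\}$ (Nagaev and Shkol'nik, 1988; Matsui, 2005), and Takemura *et al.* (2006) study locally best invariant tests. We know of no corresponding result with latent volatility. The problem is also related to sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). The closest result under dependence is that of Hall and Jin (2010). They show that for sparse signals in stationary Gaussian noise, the detection boundary is governed by the error in interpolating the noise from its neighbours.

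One might therefore expect persistent volatility to be a poor disguise for an outlier, because neighbouring returns reveal its level. To leading order this is false. A small return is only weak evidence against high volatility, whereas a large return is very strong evidence against low volatility. This asymmetry puts a sign constraint on the interpolation weights. Suppose that log-volatility is a Gaussian AR(1) process with fixed coefficient $\rho\ge0$, variance $\tau^2$ and long-run variance $\omega^2$. We show that the detection scale is then

$$
\delta_T=\frac{4\sqrt{2\ln T}}{\tau T}\exp\Big\{\tau\sqrt{2\ln T}-1-\frac{\omega^2}{2}\Big\}.\tag{1}
$$

Our main theorem gives the exact scale, the limit experiment and an asymptotically sufficient statistic for a class that includes every stationary, invertible Gaussian ARMA log-volatility. The proof uses the truncated second moment method of the sparse mixture literature. As the likelihood is unavailable, we apply that method after a change of variables that moves each undetectable outlier into the volatility path and leaves every return unchanged.

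Section 2 defines the model and the interpolation problem, and Section 3 gives the Poisson limit. Section 4 treats AR(1) volatility, including the exact posterior, the nearly integrated case and the auxiliary score. Section 5 concludes. All proofs are in the Appendix.

## 2 Stable returns near the Gaussian boundary

### 2.1 The model

We observe

$$
r_t=e^{(\mu+h_t)/2}w_t,\qquad t=1,\dots,T.\tag{2}
$$

The $w_t$ are i.i.d., with $\mathbb E\exp(z\sqrt2\,w_t)=\exp(z^{\alpha})$ for $\operatorname{Re}z\ge0$, and $\alpha=2-\delta\in(1,2]$. Thus $w_t$ is stable with skewness $-1$, and is standard normal when $\delta=0$. Write $P_\delta$ for the law of the sample, $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and

$$
y_t=\ln r_t^2-\mu=h_t+\xi_t,\qquad \xi_t=\ln w_t^2 .
$$

**Assumption A:** There are constants $C_0,\varepsilon_0>0$ such that:

**(A1)** $\{h_t\}_{t\in\mathbb Z}$ is a zero-mean stationary Gaussian sequence, independent of $\{w_t\}$.

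**(A2)** Its autocovariances satisfy $|\gamma_j|\le C_0e^{-\varepsilon_0|j|}$.

**(A3)** $\sum_j\gamma_je^{ijx}\ge\varepsilon_0$ for all real $x$.

The law of $\{h_t\}$ may vary with $T$, provided that the two constants do not. Let $\Sigma=(\gamma_{i-j})$ act on $\ell^2(\mathbb Z)$, and put $Q=(Q_{i-j})=\Sigma^{-1}$ and $\omega^2=\sum_j\gamma_j$.

### 2.2 Sign-constrained interpolation

Define

$$
v=\min\Big\{\operatorname{var}\Big(\sum_jc_jh_j\Big):\ c\in\ell^2(\mathbb Z),\ c_0=1,\ c_j\ge0\text{ for all }j\Big\}.\tag{3}
$$

Without the sign constraint, this is the usual interpolation variance $1/Q_0$. Quadratic programmes of this type also govern multivariate Gaussian tails (Hashorva and Hüsler, 2003).

**Lemma 1.** *Under Assumption A, $\varepsilon_0\le v\le\gamma_0$ and (3) has a unique minimizer $c$. It is the only feasible sequence with $(\Sigma c)_j\ge0$ and $c_j(\Sigma c)_j=0$ for all $j\neq0$. The sequence $\varphi=\Sigma c/v$ has $\varphi_0=1$. The sequences $c_j$, $\varphi_j$ and $Q_j$ decay geometrically, and $\sup_{j\ne0}c_j<1$, with bounds that depend only on $C_0$ and $\varepsilon_0$.*

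Put $\bar c=\sum_jc_j$ and $\kappa=\frac12\sum_{j\ne0}\varphi_j$. Summing the entries of $\Sigma c$ gives $v+2v\kappa=\omega^2\bar c$. If every $\gamma_j\ge0$, then $c_j=0$ for $j\ne0$ and $v=\gamma_0$.

## 3 The boundary experiment: Theory and computation

### 3.1 The scale and the summary statistic

Let

$$
L=\sqrt{2v\ln T},\qquad \theta=L/v,\qquad n=\lceil(\ln\ln T)^2\rceil .
$$

With $0^0=1$ and $0\ln0=0$, define the scale

$$
\delta_T=\frac{2e^{L}}{T}\prod_{j}\frac{\sqrt\pi\,\big(c_j\theta\,e^{-1-\omega^2/2}\big)^{c_j}}{\Gamma(c_j+\frac12)}\tag{4}
$$

and the threshold

$$
u=L-v\kappa+\sum_jc_j\{\ln(2c_j\theta)-1\}.\tag{5}
$$

The summary statistic counts exceedances of a linear filter of the log squared returns:

$$
U_t=\sum_{|j|\le n}c_jy_{t+j},\qquad W_t=U_t-\frac1\theta\Big(\frac12-\frac1n\Big)\sum_{0<|j|\le n}y_{t+j},
$$

$$
N_T=\#\{n<t\le T-n:\ W_t>u+n^{-1/2}\}.\tag{6}
$$

For non-negative autocovariances, $e^{W_t}$ is a squared return divided by a small power of the product of its neighbours. Deflating by neighbouring returns is familiar from high-frequency jump tests (Lee and Mykland, 2008). Here the total power applied to the neighbours tends to zero.

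### 3.2 A Poisson limit

**Theorem 1.** *Under Assumption A there are laws $R_{T,k}$, $k\ge0$, for the sample, with $R_{T,0}=P_0$, such that $R_{T,k}(N_T=k)\to1$ for each $k$ and, for every $\bar\lambda<\infty$,*

$$
\sup_{0\le\lambda\le\bar\lambda}\Big\|P_{\lambda\delta_T}-\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}R_{T,k}\Big\|\to0 .
$$

**Remark 1:** It follows that $N_T$ is asymptotically Poisson$(\lambda)$. The laws $R_{T,k}$ do not depend on $\lambda$, so a draw from $R_{T,N_T}$ reproduces the law of the whole sample, up to a vanishing error. In this sense $N_T$ is asymptotically sufficient for $\lambda$ when $\mu$ and the volatility law are known.

**Corollary 1.** *Let Assumption A hold and fix $\lambda>0$.*

*(i) $\|P_{\lambda\delta_T}-P_0\|\to1-e^{-\lambda}$. The test that rejects $\delta=0$ when $N_T\ge1$ has vanishing size and attains the limiting power $1-e^{-\lambda}$, the largest possible at vanishing size.*

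*(ii) Suppose that the $\gamma_j$ are fixed and non-negative. Any test of vanishing size that rejects when $\max_t|r_t|$ exceeds a deterministic threshold has limiting power at most $1-\exp\{-\lambda e^{-(\omega^2-\gamma_0)/2}\}$.*

**Remark 2:** The small correction in $W_t$ therefore matters. Without it, $\delta$ must be larger by a factor of at least $e^{(\omega^2-\gamma_0)/2}$ to give the same power.

## 4 A case study: First-order autoregressive volatility

### 4.1 The detection scale

Let $h_t=\rho h_{t-1}+\sigma\zeta_t$ be stationary, with i.i.d. standard normal $\zeta_t$. Then $\tau^2=\sigma^2/(1-\rho^2)$ and $\omega^2=\sigma^2/(1-\rho)^2$. This is the model in Sections 4.3 and 6 of Martin *et al.* (2019), with Gaussian volatility innovations. In their notation $\alpha=\phi_4$, $\rho=\phi_2$ and $\sigma=2\phi_3/\phi_4$, while $\mu$ absorbs the remaining constants.

For $\rho\ge0$, (4) reduces to (1). For $\rho<0$, the conditions of Lemma 1 hold with

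$$
v=\frac{\sigma^2}{1+\rho^2},\qquad c_{\pm1}=\frac{|\rho|}{1+\rho^2},\qquad c_j=0\quad(|j|\ge2).
$$

At a given $\tau$, negative correlation thus reduces the leading exponent, while positive correlation reduces only the constant.

### 4.2 The exact posterior

Now let $\psi=(\mu,\rho,\sigma)$ be unknown, with fixed true value $\psi_0$.

**Assumption P:** The prior for $(\delta,\psi)$ has a bounded density with compact support in $[0,1)\times\mathbb R\times(-1,1)\times(0,\infty)$. The density is continuous and positive at $(0,\psi_0)$.

Let $\widehat\psi$ match the sample mean, variance and first autocovariance of $\ln r_t^2$ to their values under $\delta=0$, with any convention when there is no solution. Let $\widehat\delta_T$ and $\widehat N_T$ be (4) and (6) evaluated at $\widehat\psi$.

**Theorem 2.** *Let the data follow the AR(1) model with $\psi=\psi_0$ and $\delta=\lambda_0\delta_T$, for fixed $\lambda_0\ge0$. Under Assumption P, the total variation distance between the exact marginal posterior of $\delta$ and the gamma law with shape $\widehat N_T+1$ and scale $\widehat\delta_T$ tends to zero in probability. Moreover, $\widehat N_T$ is asymptotically Poisson$(\lambda_0)$ and $\widehat\delta_T/\delta_T\to1$ in probability.*

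**Remark 3:** The limiting marginal posterior is a function of three sample moments and one count. When the errors are truly Gaussian, the posterior of $(2-\alpha)/\delta_T$ tends to the standard exponential law.

### 4.3 Nearly integrated volatility

The next result shows how much persistence is needed to change the leading exponent. The volatility parameters are the same under both hypotheses.

**Theorem 3.** *In the AR(1) model, fix $\tau$ and let $\rho=\rho_T\to1$ with $(1-\rho)(\ln T)^2/(\ln\ln T)^3\to\infty$. Define $a_T$ by*

$$
\int_0^{a_T}\sqrt{x^2+\omega^2x}\,dx=\tau^2\ln T,\tag{7}
$$

*and put $\delta=T^{-1}e^{ba_T}$ for fixed $b>0$. Then $\|P_\delta-P_0\|\to0$ if $b<1$, and $\|P_\delta-P_0\|\to1$ if $b>1$.*

**Remark 4:** If $(1-\rho)\sqrt{\ln T}\to\infty$, then $a_T\sim\tau\sqrt{2\ln T}$, as for independent volatility. If $(1-\rho)\sqrt{\ln T}\to0$, then $a_T\sim(\frac34\sigma\ln T)^{2/3}$.

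### 4.4 The auxiliary score

The auxiliary model of Martin *et al.* (2019) has conditional scale $x_t=\beta_1+\beta_2|r_{t-1}|+\beta_3x_{t-1}$ and standardized Student $t$ errors with $\beta_4$ degrees of freedom. Fix $x_1>0$, and let $\mathbf S(\mathbf r;\beta)$ be the average score. Let $\mathcal B$ be a compact set on which $\beta_1,\beta_2,\beta_3>0$, $\beta_2+\beta_3<1$ and $\beta_4>2$.

**Proposition 1.** *Fix $\psi$ and let $\delta\to0$ as $T\to\infty$. Samples $\mathbf r^\delta\sim P_\delta$ and $\mathbf r^0\sim P_0$ can be coupled so that*

$$
\sup_{\beta\in\mathcal B}|\mathbf S(\mathbf r^\delta;\beta)-\mathbf S(\mathbf r^0;\beta)|=O_P(\delta\ln^2T).
$$

On the usual $T^{-1/2}$ scale, this summary therefore does not respond to any $\delta=o(T^{-1/2}/\ln^2T)$. The count (6) responds at $\delta_T=T^{-1+o(1)}$.

## 5 Conclusions and discussion

Under Gaussian short-memory log-volatility, the information about $\alpha$ at the boundary is carried by a Poisson number of isolated outliers. Most outliers are hidden. Their total number is of order $T\delta_T\to\infty$, but all except finitely many can be explained by a burst of volatility during which the neighbouring errors happened to be small.

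These are limit results, and convergence is slow when persistence is high. At the posterior modes reported by Martin *et al.* (2019), $\rho\approx0.95$ and $\sigma\approx0.25$ with $T=1033$, formula (1) falls far below $1/T$. Since $\|P_\delta-P_0\|=O(T\delta)$ for any volatility law, (1) is not a usable approximation there. Theorem 3 addresses high persistence, but only to leading order. Leverage, long memory and non-Gaussian volatility innovations are not covered.

## Appendix: Proofs

Throughout, $C$ and $\varepsilon$ denote positive constants that may change from line to line. Under $P_0$ we extend all sequences to $t\in\mathbb Z$. The signs of the $w_t$ are then independent of the $\xi_t$, whose density and moment generating function are

$$
g(x)=(2\pi)^{-1/2}\exp(x/2-e^x/2),\qquad \mathbb E_0e^{p\xi}=2^p\,\Gamma(p+\tfrac12)/\sqrt\pi\quad(p>-\tfrac12).\tag{8}
$$

### A.1 Proof of Lemma 1

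The form $\langle c,\Sigma c\rangle$ is bounded and at least $\varepsilon_0\|c\|_2^2$, and the feasible set is closed and convex. This gives existence, uniqueness and the bounds on $v$. The stated conditions are the first-order conditions, which are sufficient by convexity. They imply $(\Sigma c)_0=\langle c,\Sigma c\rangle=v$.

For the decay we use the weighting argument of Combes and Thomas (1973). Let $\varpi_j=e^{\varepsilon\min(|j|,R)}$. For $x\in\ell^2$ and small $\varepsilon$,

$$
\sum_j\varpi_j^2x_j(\Sigma x)_j\ge\Big\{\varepsilon_0-\sum_k|\gamma_k|(e^{\varepsilon|k|}-1)\Big\}\|\varpi x\|_2^2\ge\frac{\varepsilon_0}{2}\|\varpi x\|_2^2 .
$$

The left side equals $v$ for $x=c$, and equals $Q_0\le1/\varepsilon_0$ for $x=(Q_j)$. Letting $R\to\infty$ gives geometric decay of $c$ and $Q$, and hence of $\varphi$.

Finally, choose $k$ with $c_i\le\frac12$ for $|i|\ge k$. For $j\ne0$ put $c'_i=c_{i+j}$. Since $\Sigma c\ge0$, we have $\langle c',\Sigma c\rangle\ge c_jv$. Therefore

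$$
2v(1-c_j)\ge\langle c'-c,\Sigma(c'-c)\rangle\ge\varepsilon_0(c_0-c_{kj})^2/k\ge\varepsilon_0/(4k).\qquad\square
$$

### A.2 Stable errors as rare contamination

Given an integrable $q\ge0$, put $q_*=\int q$ and $\bar q(z)=\int_z^\infty q$. For small $\delta$, define $P^*_\delta$ by

$$
\frac{dP^*_\delta}{dP_0}=\prod_{t=1}^T(1-\delta q_*+\delta\Lambda_t),\qquad \Lambda_t=2\,\mathbb I[w_t<0]\,\frac{q(\xi_t)}{g(\xi_t)} .
$$

Under $P_\delta^*$ each time is independently *contaminated* with probability $\delta q_*$, in which case $w_t<0$ and $\xi_t$ has density $q/q_*$.

**Lemma 2.** *(i) There is a bounded $q$, vanishing on $(-\infty,0]$ and with $q(z)\sim\frac12e^{-z}$ as $z\to\infty$, such that the laws of the sample under $P_\delta$ and $P_\delta^*$ are within $C\delta\sqrt T$ for small $\delta$.*

*(ii) Uniformly in $\delta\le\bar\delta<1$, the law of $w_t$ is within $C\delta$ of the standard normal law, $\mathbb E|w_t|$ and each moment of $\xi_t$ are bounded, and $P_\delta(\xi_t>z)\ge\varepsilon\delta e^{-z}$ for $z\ge0$.*

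*Proof.* Let $f_\delta$ be the density of $\sqrt2\,w_t$, with Fourier transform $\exp\{(is)^{2-\delta}\}$. This transform and its first two $\delta$-derivatives are bounded in the Sobolev space $H^1(\mathbb R)$ for $\delta\le\bar\delta$. Since $\|f\|_1\le C\|\hat f\|_{H^1}$, we have $f_\delta=f_0+\delta k+\mathcal R$ with $\|\mathcal R\|_1\le C\delta^2$, where

$$
k(x)=-\frac1{2\pi i}\int_{i\mathbb R}z^2\ln z\;e^{z^2-zx}\,dz .
$$

For $x\ge0$, moving the contour to $\operatorname{Re}z=x/2$ gives $|k(x)|\le C(1+x^3)f_0(x)$. For $x\to-\infty$, rotate the two half-lines to $\arg z=\pm2\pi/3$, where $e^{z^2}=1+O(|z|^2)$. Collapsing the leading term onto the negative axis gives

$$
k(x)=\int_0^\infty s^2e^{-s|x|}ds+O(|x|^{-5}\ln|x|)\sim2|x|^{-3}.
$$

Choose $x_0\ge2$ with $k>0$ on $(-\infty,-x_0]$, and let $k_2$ be the restriction of $k$ to that set. Let $q$ be the density of the image of $k_2(x)dx$ under $x\mapsto\ln(x^2/2)$. It has the stated properties, and under $P_\delta^*$ the density of $\sqrt2\,w_t$ is $f^*=(1-\delta q_*)f_0+\delta k_2\ge f_0/2$.

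Now $f_\delta-f^*=\delta k_1+\mathcal R$, where $k_1=k-k_2+q_*f_0$ satisfies $\int k_1^2/f_0<\infty$. Moreover,

$$
(\sqrt{f_\delta}-\sqrt{f^*})^2\le\min\{|f_\delta-f^*|,\ (f_\delta-f^*)^2/f^*\}\le2|\mathcal R|+8\delta^2k_1^2/f_0 .
$$

The squared Hellinger distance is thus $O(\delta^2)$ per observation, which proves (i).

The first claim in (ii) follows from the expansion. For $\delta>0$, the Lévy density of $\sqrt2\,w_t$ is $|x|^{-1-\alpha}/\Gamma(-\alpha)$ on $x<0$, and $1/\Gamma(-\alpha)\asymp\delta$. Separate the jumps below $-1$. Their sum has bounded mean, and the independent remainder has bounded mean and variance. This bounds $\mathbb E|w_t|$ and, as $f_\delta$ is uniformly bounded, the moments of $\xi_t$. The remainder is at most $C$ with probability at least $\frac12$. For $x\ge1$, a jump below $-x-C$ occurs with probability at least $\varepsilon\delta x^{-2}$. This gives the tail bound. $\square$

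### A.3 The maximum under Gaussian errors

**Lemma 3.** *Under Assumption A, with $P_0$-probability tending to one,*

$$
\max_{1\le t\le T}W_t\le u+\tfrac12n^{-1/2}\qquad\text{and}\qquad\max_{1\le t\le T}U_t\le u+v\kappa+1 .
$$

*Proof.* Put $s=\frac12-\frac1n$. By Lemma 1, truncation at lag $n$ causes errors smaller than any power of $1/L$. The Gaussian part of $\ln\mathbb E_0e^{\theta W_0}$ is therefore

$$
\tfrac12\theta^2v-2s\theta v\kappa+O(n)=\ln T-\theta v\kappa+O(\theta/n+n).
$$

By (8) and Stirling's formula, for all $x\ge0$,

$$
\mathbb E_0e^{x\xi}\le C(2x/e)^x,\qquad \mathbb E_0e^{(x-s)\xi}\le Cn(2x/e)^x .
$$

Apply these with $x=\theta c_j$ and use $\theta L=2\ln T$. This gives

$$
\ln\mathbb E_0e^{\theta W_0}\le\theta u-\ln T+O(\theta/n+n\ln n).
$$

The error is $o(\theta n^{-1/2})$, so Markov's inequality and a union bound prove the first claim. The same calculation without the correction term gives $\ln\mathbb E_0e^{\theta U_0}\le\theta(u+v\kappa)-\ln T+O(n)$, which proves the second. $\square$

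### A.4 Moving contamination into the volatility

This subsection applies under Assumption A or under the hypotheses of Theorem 3. Put $m=\lceil\ln^3T\rceil$, and let $K$ be $Q$ with all entries more than $m$ places from the diagonal set to zero.

Let $\varrho_k$ be the maximal correlation between square-integrable functions of $\{h_t\}_{t\le0}$ and of $\{h_t\}_{t\ge k}$. For Gaussian sequences it equals the maximal correlation between linear functions (Kolmogorov and Rozanov, 1960). Thus $\varrho_k\le\varepsilon_0^{-1}\sum_{j\ge k}|\gamma_j|$ under Assumption A, and $\varrho_k=\rho^k$ in Theorem 3. In both cases, for large $T$,

$$
\sum_{|j|>m}|Q_j|\le T^{-10},\qquad\sum_{k\ge1}\varrho_k\le m.\tag{9}
$$

For a finitely supported vector $d$, let $\mathcal T_d$ map $(h,\xi)$ to $(h+d,\xi-d)$, keeping the signs. *This map leaves every return unchanged.* Put

$$
J_d=\exp\{\langle d,Qh\rangle+\tfrac12\langle d,Qd\rangle\}\prod_j\frac{g(\xi_j)}{g(\xi_j-d_j)} .
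$$

The Cameron–Martin formula and a translation of the $\xi_j$ give, for $X\ge0$,

$$
\mathbb E_0X=\mathbb E_0[(XJ_d)\circ\mathcal T_d^{-1}].\tag{10}
$$

Write $J_d^K$ for $J_d$ with $K$ in place of $Q$. A *scheme* consists of:

- an event $F$ determined by the returns, and an event $G\subset F$ determined by $(h_j,w_j)_{|j|\le2m}$;
- a finite family $\mathcal D$ of disjoint events, called cells, which are determined by $(\xi_j)_{|j|\le m}$ and cover $G\cap\{\Lambda_0>0\}$;
- for each cell $D$, a deterministic vector $d^D$ supported on $[-m,m]$, with $\|d^D\|_\infty\le\ln T$.

For a scheme, define

$$
\Psi_D=\Lambda_0\,\mathbb I_{D\cap G}\,J^K_{d^D},\qquad \mathcal V=|\mathcal D|\sum_D\mathbb E_0[\Lambda_0\mathbb I_D]\,\sup\Psi_D .
$$

A subscript $t$ denotes translation to time $t$. Call a subset of $\{1,\dots,T\}$ *separated* if its points are more than $5m$ apart. For such a set $B$, put $\Xi_B=\prod_{t\in B}\Lambda_t\mathbb I_{F_t^c}$.

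**Lemma 4.** *Suppose that $\delta\le T^{-3/4}$, $mT\delta^2\mathcal V\to0$ and $T\delta\,\mathbb E_0[\Lambda_0\mathbb I_{G^c}]\le\nu+o(1)$. Then there are variables $Z_B\ge0$, not depending on $(w_t)_{t\in B}$, such that every function $\Phi\ge0$ of the returns satisfies*

$$
\mathbb E^*_\delta\Phi\ge\sum_{B\text{ separated}}\delta^{|B|}\,\mathbb E_0[\Phi\,\Xi_BZ_B].\tag{11}
$$

*For each $k$ and $\varepsilon>0$, $P_0(Z_B<e^{-\nu}-\varepsilon)\to0$ uniformly over $|B|\le k$.*

*Proof. Step 1: one contaminated time.* Put $\ell=\sum_D\Psi_D\circ\mathcal T_{d^D}^{-1}$, a function of $(h_j,w_j)_{|j|\le2m}$. For $d=d^D$, the ratio $J_d^K/J_d$ depends only on $h$, and (9) gives $\mathbb E_0|J_d^K/J_d-1|\le T^{-5}$. Since $\Lambda_0\mathbb I_D$ is independent of $h$, (10) and the Cauchy–Schwarz inequality over cells give

$$
\mathbb E_0\ell=\mathbb E_0[\Lambda_0\mathbb I_G]+O(T^{-5}),\qquad\mathbb E_0\ell^2\le2\mathcal V.\tag{12}
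$$

*Step 2: many contaminated times.* Use $1-\delta q_*+\delta\Lambda_t\ge(1-\delta q_*)(1+\delta\Lambda_t)$, expand the product and discard terms. This gives

$$
\frac{dP^*_\delta}{dP_0}\ge(1-\delta q_*)^T\sum_{B,S}\delta^{|B|+|S|}\,\Xi_B\prod_{t\in S}\sum_D\Lambda_t\mathbb I_{D_t}\mathbb I_{F_t},
$$

where $B$ and $S$ are disjoint and $B\cup S$ is separated.

Multiply by $\Phi$. For each choice of $B$, $S$ and cells, apply (10) with $d$ equal to the sum of the translated cell vectors. The factors $\Phi$, $\Xi_B$ and $\mathbb I_{F_t}$ are unchanged by $\mathcal T_d$. By (9), the event

$$
\Omega_T=\{|((Q-K)h)_t|\le T^{-4}\text{ for }|t|\le2T\}
$$

has probability tending to one, and on it $J_d\circ\mathcal T_d^{-1}\ge e^{-1/T}J_d^K\circ\mathcal T_d^{-1}$.

Because $K$ is banded, $J_d^K\circ\mathcal T_d^{-1}$ factorizes over $t\in S$. Also $\mathbb I_F\ge\mathbb I_G\circ\mathcal T_{d^D}^{-1}$, because $F$ is invariant and contains $G$. Summing over the cells proves (11) with

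$$
Z_B=e^{-1/T}\,\mathbb I_{\Omega_T}\,(1-\delta q_*)^T\sum_S\prod_{t\in S}\delta\ell_t .
$$

Here $S$ runs over separated subsets of $I_B=\{1\le t\le T:\operatorname{dist}(t,B)>5m\}$.

*Step 3: a law of large numbers.* With indices in $I_B$, put

$$
X_1=\sum_t\delta\ell_t,\qquad X_2=\sum_{|s-t|\le5m}\delta^2\ell_s\ell_t .
$$

A set that is not separated contains a close pair. Hence, when $X_2\le1$,

$$
\sum_S\prod_{t\in S}\delta\ell_t\ge(1-X_2)\prod_{t\in I_B}(1+\delta\ell_t)\ge(1-X_2)e^{X_1-X_2}.
$$

For $|s-t|>4m$, conditioning on $h$ gives $|\operatorname{cov}(\ell_s,\ell_t)|\le\varrho_{|s-t|-4m}\mathbb E_0\ell^2$. By (9) and (12),

$$
\mathbb E_0X_2+\operatorname{var}X_1\le CmT\delta^2\mathcal V\to0,\qquad \mathbb E_0X_1\ge T\delta q_*-\nu-o(1).
$$

Since $(1-\delta q_*)^T=e^{-T\delta q_*+o(1)}$, the result follows. $\square$

### A.5 Proof of Theorem 1

It suffices to treat $\delta=\lambda_T\delta_T$ with $\lambda_T\to\lambda$. Since $\delta_T=T^{-1}e^{L+o(L)}$, Lemma 2 allows us to replace $P_\delta$ by $P_\delta^*$.

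*Step 1: the rate of exceedances.* Put $V_t=U_t-\xi_t$ and $\mathfrak m=e^{v/2}\prod_{j\ne0}\mathbb E_0e^{c_j\xi}$. Equations (4), (5) and (8) give

$$
T\delta_T\cdot\tfrac12e^{-u}\,\mathfrak m=1.\tag{13}
$$

Define rounded variables

$$
\bar\xi_j=\frac{\lceil n\max(\xi_j,-n)\rceil}{n}\ge\xi_j,\qquad\bar V=\sum_{|j|\le n}c_jh_j+\sum_{0<|j|\le n}c_j\bar\xi_j .
$$

Both $V_0$ and $\bar V$ differ by $o_P(1)$ from $\sum_jc_jh_j+\sum_{j\ne0}c_j\xi_j$, whose exponential has mean $\mathfrak m$. Their exponentials are bounded in every $L^p(P_0)$, since $\mathbb E_0e^{pc_j\bar\xi_j}\le(\mathbb E_0e^{p\bar\xi_j})^{c_j}$. As $\bar q(z)\le Ce^{-z}$ and $\bar q(z)\sim\frac12e^{-z}$, uniform integrability gives, for bounded $x$,

$$
\mathbb E_0\,\bar q(u-x-V)=\tfrac12e^{x-u}\{\mathfrak m+o(1)\},\qquad V\in\{V_0,\bar V\}.\tag{14}
$$

*Step 2: the scheme.* Fix $\eta>0$. Let $F=\{U_0\le u\}$, and let $G\subset F$ be the event that

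$$
\max_{|j|\le2m}|h_j|\le L^{2/3},\qquad\max_{0<|j|\le n}\xi_j\le n,\qquad\bar\xi_0+\bar V\le u-\eta .
$$

The first two conditions are independent of $w_0$ and fail with probability $O(e^{-\varepsilon L^{4/3}})$. By (13) and (14),

$$
T\delta\,\mathbb E_0[\Lambda_0\mathbb I_{G^c}]\le\lambda e^\eta+o(1).\tag{15}
$$

The cells are the level sets of $(\bar\xi_j)_{|j|\le n}$ with $0<\bar\xi_0\le2L$ and $|\bar\xi_j|\le n$ for $j\ne0$. They cover $G\cap\{\Lambda_0>0\}$, and there are $e^{o(L)}$ of them. Put $b_j=\ln(1+2c_j\theta)$. On a given cell let $a=\max(\bar\xi_0-b_0,0)$ and

$$
d_0=\bar\xi_0-b_0,\qquad d_j=\bar\xi_j-b_j+a\varphi_j\quad(0<|j|\le n),
$$

with $d_j=0$ otherwise. Since $\varphi_j\ge0$, we have $\xi_j-d_j\le b_j$ for all $|j|\le n$.

*Step 3: the bound on $\mathcal V$.* We work on $D\cap G\cap\{\Lambda_0>0\}$, and all errors are uniform over cells. Let a superscript $n$ denote truncation to $|j|\le n$. Write $d=a\varphi^n+\Delta$, so that $\|\Delta\|_1\le Cn^2$. Since $Q\varphi=c/v$, we have $\|K\varphi^n-c^n/v\|_1\le Ce^{-\varepsilon n}$. Lemma 1 also gives $\langle c^n,\varphi^n\rangle=1$.

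Put $z=\langle c^n,h+\Delta\rangle=O(L^{2/3})$ and $x=a+z$. The Gaussian part of $\ln\Psi_D$ is

$$
\begin{aligned}
\langle d,Kh\rangle+\tfrac12\langle d,Kd\rangle&=a\langle K\varphi^n,\,h+\Delta+\tfrac a2\varphi^n\rangle+\langle\Delta,K(h+\tfrac12\Delta)\rangle\\
&=\frac av\Big(z+\frac a2\Big)+O(n^2L^{2/3})\ \le\ \frac{x^2}{2v}+o(L).
\end{aligned}
$$

For $0<|j|\le n$, (8) gives $\ln\{g(\xi_j)/g(\xi_j-d_j)\}\le\frac12(d_j+e^{b_j})$. These terms sum to at most $\kappa a+\theta(\bar c-1)+o(L)$.

At $j=0$ we have $0<\xi_0-d_0\le b_0$ and $\xi_0\ge a$. Therefore

$$
\Lambda_0\,\frac{g(\xi_0)}{g(\xi_0-d_0)}\le\frac{2q(\xi_0)}{g(\xi_0-d_0)}\le Ce^{\theta-a}.
$$

Finally, $\mathbb E_0[\Lambda_0\mathbb I_D]\le Ce^{-a}$. Combining these four bounds and using $a=x+o(L)$,

$$
\ln\{\mathbb E_0[\Lambda_0\mathbb I_D]\,\Psi_D\}\le\frac{x^2}{2v}+(\kappa-2)x+\theta\bar c+o(L).\tag{16}
$$

Now $x=\bar\xi_0+\bar V-\sum_{|j|\le n}c_jb_j$, and $0\le c_jb_j-c_j\ln(2c_j\theta)\le1/(2\theta)$. By (5) and the definition of $G$,

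$$
-CL^{2/3}\le x\le L-v\kappa-\bar c-\eta+o(1).
$$

The quadratic in (16) is convex, and for large $T$ it is largest at the upper end of this interval. Its value there is

$$
\ln T-\theta(v\kappa+\bar c+\eta)+(\kappa-2)L+\theta\bar c+o(L)=\ln T-2L-\theta\eta+o(L).
$$

Hence $mT\delta^2\mathcal V\le e^{-\theta\eta+o(L)}\to0$. By (15), Lemma 4 applies with $\nu=\lambda e^\eta$.

*Step 4: the mixture.* For a separated $B\subset(n,T-n]$ with $|B|=k$, let $R_B$ have density $\Xi_B/\mathbb E_0\Xi_B$ with respect to $P_0$. Let $R_{T,k}$ be the law of the sample under the uniform mixture of these $R_B$, or $P_0$ if there is no such $B$.

Integrating out $(w_t)_{t\in B}$ turns $\Xi_B$ into $\prod_{t\in B}\bar q(u-V_t)$. The variables $e^u\bar q(u-V_t)\le Ce^{V_t}$ are bounded in every $L^p(P_0)$, and they depend on windows more than $m$ apart. Since $\varrho_m\to0$, (13) and (14) give, uniformly in $B$,

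$$
\delta_T^k\,\mathbb E_0\Xi_B=T^{-k}\{1+o(1)\}.
$$

Call $h$ and $(w_t)_{t\notin B}$ the *remaining variables*. Their density under $R_B$ is at most $C\prod_{t\in B}e^{V_t}$, which is bounded in $L^2(P_0)$. An event determined by them therefore has vanishing $R_B$-probability whenever it has vanishing $P_0$-probability. In particular, this holds for $\{Z_B<e^{-\nu}-\varepsilon\}$.

There are $\{1+o(1)\}T^k/k!$ sets $B$. For every $k_0$, (11) now gives, uniformly in $0\le\Phi\le1$,

$$
\mathbb E_\delta^*\Phi\ge\sum_{k\le k_0}e^{-\lambda e^\eta}\frac{\lambda^k}{k!}\int\Phi\,dR_{T,k}-o(1).
$$

The $R_{T,k}$ depend on neither $\lambda$ nor $\eta$. Let $k_0\to\infty$ and $\eta\to0$. A one-sided bound that is uniform in $\Phi$ bounds the total variation distance between two probability laws, so the approximation follows.

*Step 5: the count.* Under $R_B$ there are three kinds of time $t$.

- If $\operatorname{dist}(t,B)>n$, then $W_t$ and $U_t$ depend only on the remaining variables, so the bounds of Lemma 3 still hold.
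- If $t\in B$, then given the remaining variables, $U_t-u$ has survival function $\bar q(u-V_t+x)/\bar q(u-V_t)$, independently over $t\in B$. Since $V_t=O_P(1)$, these excesses converge to independent standard exponentials. Also $W_t=U_t+O_P(n/\theta)$.
- If $0<|t-t'|\le n$ for some $t'\in B$, then $\xi_{t'}=u+O_P(1)$. Uniformly in such $t$, both $U_t$ and $W_t$ are at most $u\sup_{j\ne0}c_j+O_P(n)$. By Lemma 1, this is below $u$ with probability tending to one.

Thus $R_{T,k}(N_T=k)\to1$. $\square$

Step 5 and the mixture approximation also show that, under $P_{\lambda\delta_T}$ with $\lambda$ bounded and with $n<t\le T-n$,

$$
\max_tU_t\le u+O_P(1),\qquad \Pr\{\tfrac12n^{-1/2}<W_t-u\le2n^{-1/2}\text{ for some }t\}\to0.\tag{17}
$$

*Proof of Corollary 1.* Part (i) holds because $R_{T,0}=P_0$ and $N_T$ separates the $R_{T,k}$.

In part (ii), $U_t=y_t$, $v\kappa=(\omega^2-\gamma_0)/2$ and $u+v\kappa=L-1+\ln2\theta$. For $\eta>0$,

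$$
P_0(y_t>u+v\kappa-\eta)\ge P_0(h_t>L-1-\eta)\,P_0(w_t^2>2\theta)=T^{-1}e^{\theta\eta+o(L)}.
$$

The number of such exceedances has diverging mean. Its variance is at most $C$ times its mean, because $\sum_k\varrho_k\le C$. A test of vanishing size must therefore eventually use a threshold of at least $u+v\kappa-\eta$ for $y_t$. Under $R_B$, with probability tending to one, only times in $B$ can exceed that threshold. Their excesses over $u$ are asymptotically independent exponentials, so the limiting power is at most $1-\exp(-\lambda e^{\eta-v\kappa})$. Let $\eta\to0$. $\square$

### A.6 Proof of Theorem 2

Evaluate $\delta_T$, $y_t$, $U_t$, $u$ and $N_T$ at $\psi_0$. Let $P_{\lambda,s}$, with density $p_{\lambda,s}$, be the law of the sample at $\delta=\lambda\delta_T$ and $\psi=\psi_0+s/\sqrt T$.

*Step 1: localization.* For $M>0$, define two events. The first is $A_1=\{\max_{n<t\le T-n}U_t\le u+M\}$. The second, $A_2$, is that the sample means of $y_t$, $y_t^2$ and $y_ty_{t-1}$ are within $M/\sqrt T$ of their expectations under $P_{0,0}$.

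Given $h$, the variables $U_t$ with $t\in3\mathbb Z$ are independent. Their Gaussian parts have bounded mean and bounded covariance operator, uniformly over the support of the prior. By a chi-squared tail bound, with probability at least $1-e^{-T}$, at least $T/4$ of these parts are bounded by $C$. At each such time, Lemma 2(ii) and (13) give $\Pr(U_t>u+M\mid h)\ge\varepsilon_M\lambda/T$. Therefore

$$
P_{\lambda,s}(A_1)\le e^{-\varepsilon_M\lambda/4}+e^{-T}.
$$

For $\lambda\le\ln^2T$, Lemma 2(ii) and Hölder's inequality show that the first two moments of $\xi_t$ are within $O(\delta^{3/4})=o(T^{-1/2})$ of their values at $\delta=0$. At $\delta=0$, the three expectations in $A_2$ determine $(\mu,\tau^2,\rho\tau^2)$, and hence $\psi$, by a smooth map.

Each centred sample mean has $L^8$ norm $O(T^{-1/2})$. Indeed, it splits into Gaussian linear and quadratic forms, one-dependent sums in $\xi$, and a cross term that is Gaussian given $\xi$. Thus $P_{\lambda,s}(A_2)\le C_M(1+|s|)^{-8}$ for $\lambda\le\ln^2T$. The same facts show that $\widehat\psi-\psi_0=O_P(T^{-1/2})$ under $P_{\lambda_0,0}$.

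Put $A=A_1\cap A_2$. For $\lambda\le\ln^2T$, the geometric mean of the two bounds is dominated by an integrable function of $(\lambda,s)$. For larger $\lambda$, the first bound is smaller than any power of $1/T$, while the support has polynomial volume. Hence

$$
\lim_{H\to\infty}\limsup_{T\to\infty}\int_{\max(\lambda,|s|)>H}P_{\lambda,s}(A)\,d\lambda\,ds=0,\tag{18}
$$

where the integral is over the support of the prior. By (17) and the moment bound, $\liminf_TP_{\lambda_0,0}(A)\to1$ as $M\to\infty$.

*Step 2: changing $\psi$.* By Section 4.1, the quantities $\ln\delta_T$, $u$ and the coefficients of $W_t$ are locally Hölder-$\frac12$ in $\psi$, with constants $O(\sqrt{\ln T})$. Also $\max_t|y_t|=O_P(T^{1/10})$, by the moment bounds. A change of $O_P(T^{-1/2})$ in $\psi$ therefore changes $\ln\delta_T$ and all the $W_t-u$ by $o_P(n^{-1/2})$, uniformly in $t$. By (17), it leaves the count unchanged with probability tending to one. This proves the last sentence of the theorem, and allows us to work with $N_T$ and $\delta_T$.

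Put $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Theorem 1, applied at $\psi_0+s/\sqrt T$, gives for fixed $\lambda$, $s$ and $k$

$$
\int_{\{N_T=k\}}\Big|p_{\lambda,s}-\frac{\pi_k(\lambda)}{\pi_k(1)}\,p_{1,s}\Big|\,d\mathbf r\to0.\tag{19}
$$

*Step 3: normalization.* Let $f(\lambda)$ be the integral over $s$ of the prior density times $p_{\lambda,s}$, so that the posterior density of $\lambda$ is $f/\int f$. Use (18), (19), dominated convergence and continuity of the prior. They give functions $\chi_k(\mathbf r)\ge0$, not depending on $\lambda$, such that for each $k$

$$
\lim_{H\to\infty}\limsup_{T\to\infty}\int_{A\cap\{N_T=k\}}\mathcal E(\mathbf r)\,d\mathbf r=0,\qquad \mathcal E=\int\big|f(\lambda)-\chi_k\,\pi_k(\lambda)\,\mathbb I[\lambda\le H]\big|\,d\lambda .
$$

By Markov's inequality, $\mathcal E/p_{\lambda_0,0}$ is negligible on $A\cap\{N_T=k\}$ in $P_{\lambda_0,0}$-probability, in the same iterated limit.

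Next let $\bar p$ be the average of $p_{\lambda,s}$ over $\lambda_0\le\lambda\le\lambda_0+\eta$ and $|s|\le\eta$. Then $\limsup_T\|\bar p-p_{\lambda_0,0}\|_1\le C\eta$. For the change in $\lambda$ this follows from Theorem 1. For the change in $s$ it follows from Pinsker's inequality applied to the Gaussian AR(1) laws.

With limiting probability at least $1-C\eta$, we therefore have $\bar p\ge p_{\lambda_0,0}/2$, and so $\int f\ge\varepsilon\eta^4p_{\lambda_0,0}$. On $\{N_T=k\}$, the $L^1$ distance between $f/\int f$ and the normalized restriction of $\pi_k$ to $[0,H]$ is at most $2\mathcal E/\int f$. Let $T\to\infty$, then $H\to\infty$, and then $M\to\infty$ and $\eta\to0$. Since $N_T$ is tight and $\pi_k$ is the gamma density with shape $k+1$, the theorem follows. $\square$

### A.7 Proof of Theorem 3

From (7), $a_T^2/2\le\tau^2\ln T\le a_T^2/2+\omega a_T^{3/2}$. Hence $a_T=O(\sqrt{\ln T})$ and, by the condition on $\rho$, $a_T/\ln\ln T\to\infty$. Thus $\delta=T^{-1+o(1)}$, and we may again work with $P_\delta^*$.

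*Step 1: the volatility burst.* Put $\iota=-\ln\rho$, so that $\omega^2\iota\to2\tau^2$. Define

$$
d_j=\tfrac12\omega^2\{\cosh(\iota(l-|j|))-1\}\quad(|j|\le l),\qquad d_j=0\quad(|j|>l),
$$

where $l$ is the least positive integer for which $d_0\ge a_T$. Since $\omega^2\iota^2\to0$, we have $l\to\infty$. Also $d_0/d_1\le\exp\{\iota+2/(l-1)\}$, so $d_0\sim a_T$.

Here $Q_0=(1+\rho^2)/\sigma^2$, $Q_{\pm1}=-\rho/\sigma^2$, and the other entries vanish. Direct calculation shows that $p=Qd$ is supported on $[-l,l]$, with

$$
p_0=\frac{\omega^2}{2\tau^2}\sinh(\iota l)-\frac12,\qquad p_j=-\frac12\quad(0<|j|<l),\qquad p_{\pm l}=-\frac14 .
$$

Consequently

$$
I:=\tfrac12\langle d,Qd\rangle+\tfrac12\sum_{j\ne0}d_j=p_0d_0-\tfrac12\langle d,Qd\rangle=\tfrac12p_0d_0+\tfrac14\sum_{j\ne0}d_j.\tag{20}
$$

With $x=\iota l$, comparison with an integral gives $\sum_{j\ne0}d_j=\omega^2(\sinh x-x)/\iota+O(d_0)$. The substitution $z=\frac12\omega^2(\cosh s-1)$ gives

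$$
\frac1{\tau^2}\int_0^{d_0}\sqrt{z^2+\omega^2z}\,dz=\frac{\omega^4}{8\tau^2}(\sinh x\cosh x-x).
$$

By the last expression in (20), $I$ equals $1+o(1)$ times this quantity, plus $O(d_0)$. By (7), $I\sim\ln T$.

Moreover, (20) gives $I\le p_0d_0\le2I$, and $l\le p_0+\frac12$ because $\omega^2/(2\tau^2)\ge1/\iota$. Hence $l+p_0\ln p_0=o(\ln T)$.

*Step 2: the case $b<1$.* Choose $b'>b$ and $\eta>0$ with $b'+\eta<1$. Apply Lemma 4 with $F$ the whole space and

$$
G=\{\lceil\xi_0\rceil\le b'd_0,\ \langle p,h\rangle\le\eta\ln T\}.
$$

The cells are $\{\lceil\xi_0\rceil=i\}$ for $1\le i\le b'd_0$, with vectors $(i/d_0)d$. Since $\langle p,h\rangle$ has variance $\langle d,Qd\rangle\le2I$,

$$
T\delta\,\mathbb E_0[\Lambda_0\mathbb I_{G^c}]\le Ce^{ba_T}(e^{-b'd_0}+T^{-\varepsilon})\to0 .
$$

On a cell, $2q(\xi_0)/g(\xi_0-i)\le C$. Also $g(\xi)/g(\xi-x)\le e^{x/2}$ for $x\ge0$. Hence $\ln\Psi_D\le C+\eta\ln T+b'I$, and $mT\delta^2\mathcal V\le T^{b'+\eta-1+o(1)}\to0$. The term $B=\emptyset$ of (11), with $\nu=0$, gives $\|P_\delta-P_0\|\to0$.

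*Step 3: the case $b>1$.* Choose $1<b'<b''<b$, and $s<1$ with $sb'>1$. Put $X_t=\sum_jp_jy_{t+j}$ for $l<t\le T-l$. Every $sp_j$ is at least $-s/2>-\frac12$, so (8) and (20) give

$$
\ln\mathbb E_0e^{sX_t}\le\tfrac12\langle d,Qd\rangle+O(l+p_0\ln p_0)=p_0d_0-I+o(\ln T).
$$

Therefore

$$
P_0\big(\max_tX_t>b'p_0d_0\big)\le\exp\{-(sb'-1)p_0d_0+o(\ln T)\}\to0 .
$$

Under $P_\delta^*$, the number of contaminated times in $(l,T-l]$ with $\xi_t>b''d_0$ is binomial, with mean of order $e^{ba_T-b''d_0}\to\infty$. With probability tending to one, no two contaminated times are within $l$ of each other, because $Tl\delta^2\to0$. The contaminated times and values are independent of $h$ and of the Gaussian errors. At the first contaminated time in that range with $\xi_t>b''d_0$, we thus have $X_t=p_0\xi_t+O_P(p_0+l)$. This exceeds $b'p_0d_0$ with probability tending to one. $\square$

### A.8 Proof of Proposition 1

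Use the same $h$ for both samples, and couple each $w_t$ maximally. By Lemma 2(ii), the samples differ at $O_P(T\delta)$ times. With probability tending to one, all returns in both are at most $T^2$ in absolute value.

For returns bounded in this way, $\varepsilon\le x_t\le CT^2$ and $|\partial_\beta\ln x_t|\le C\ln T$, uniformly on $\mathcal B$. To see the second bound for $\beta_3$, expand $x_t$ in lagged returns. Lags up to $C\ln T$ contribute at most $Cx_t\ln T$ to the derivative, and later lags contribute $O(1)$. The derivatives in $\beta_1$ and $\beta_2$ are at most $Cx_t$.

The Student $t$ score for the log-scale is bounded, and the score for $\beta_4$ grows logarithmically. Each summand of $T\mathbf S$ is therefore $O(\ln T)$.

Changing the single return $r_t$ changes $x_{t+j}$ and its gradient by at most $CT^2j\beta_3^{\,j}$. The summands are Lipschitz in these quantities, with constants polynomial in $T$. Thus the summands with $j>C\ln T$ change by $O(1)$ in total, and the others change by $O(\ln^2T)$ in total. Changing the differing returns one at a time proves the claim. $\square$
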